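# Less than one maximum flow per breakpoint for the parametric minimum flow problem in dense or perturbed integer networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives two algorithms for the minimum flow problem with lower bounds that are linear in a parameter, with slopes of arbitrary signs. The network has $n$ nodes and $m$ arcs, its data are integers of size $n^{O(1)}$, and its value function has $K$ linear pieces. The best previous bound is $\tilde O(Km)$.

The first algorithm computes the value function, the maximum cuts and an exact parametric minimum flow in compact form, in expected time $Kn^{2+o(1)}/\min\{K,n\}^{1/85}$. For $K\ge n$ this is $O(n^{1.989})$ per piece, which is less than the size of a dense network.

The second algorithm applies when every inner node incident to a parametric arc has an arc from the source, and the lower bounds of these arcs receive a common, suitably weighted, random offset from a fine grid in $[0,1/\phi]$. It computes the value function and the maximum cuts, but not the flows, in total expected time $\tilde O(\phi m)$.

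**Key Words:** Network flow, parametric minimum flow problem, matrix multiplication, perturbed networks.

**2010 Mathematics Subject Classification:** Primary 90B10; Secondary 90C35, 90C31, 68W20.

## 1 Introduction

Hamacher and Foulds [11] solved the parametric maximum flow problem by augmenting paths. Ciurea and Parpalea [5] carried this approach over to minimum flows with linear lower bounds and stated the complexity $O(n^2m^2K+nmK^2)$. Better bounds follow from the method of Eisner and Severance [9], which solves $O(K)$ non-parametric problems. It takes $O(Knm)$ time for real data [15]. For integers of polynomial size it takes $Km^{1+o(1)}$ time with [4], and $\tilde O(Km)$ expected time with the recent algorithm of Wice [20]. Gallo, Grigoriadis and Tarjan [10] remove the factor $K$ when only source and sink arcs vary, and do so monotonically. For arbitrary slopes, no bound below $Km$ appears to be known.

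We go below $Km$ in two ways, both for integer data of polynomial size. No improvement is claimed for arbitrary real data.

- Theorem 12 is a worst-case bound for the full problem, flows included. It gains a polynomial factor when $m=n^{2-o(1)}$ and $K=n^{\Omega(1)}$, and it gains nothing on sparse networks.
- Theorem 14 holds at every density and does not depend on $K$. It is an average over one random number, in the spirit of smoothed analysis [17], and concerns the value function and the cuts.

Several ideas are borrowed. The descent method is the one of [4] in the dual form of [3], whose data structure we use as a black box, as Li does [12]. Our shifted barrier resembles the penalty in [20]. The sampling argument is Occam's razor [2], used in the manner of Clarkson [6]. Sorted blocks combined with matrix products go back to Matoušek [14]. The closest work is that of Trabelsi [19], who uses rounded potentials and matrix products to verify many maximum flow values nondeterministically. The second algorithm combines the contraction of [10] with the monotonicity argument of Topkis [18].

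Section 2 fixes the terminology and quotes the subroutines. Section 3 reduces the parametric problem to batches of undirected problems. Sections 4 and 5 present the two algorithms, and Section 6 gives an example.

## 2 Terminology and preliminaries

### Definitions and notation

Let $G=(N,A,\ell,u,s,t)$ be a network without parallel arcs. A *feasible flow* of value $v$ satisfies $\ell\le f\le u$ and has net outflow $v$ at $s$, $-v$ at $t$ and zero elsewhere. We allow $v$ to have either sign. The condition $v\ge0$ can be imposed by a new source joined to $s$ by an arc of lower bound zero. An $s-t$ cut has capacity $\hat c[S,T]=\ell(S,T)-u(T,S)$.

**Theorem 1.** *(Min-Flow Max-Cut Theorem [1]): In a feasible network, the least flow value is the greatest capacity of an $s-t$ cut.*

The symbols $\tilde O$ and $\hat O$ hide factors $(\log n)^{O(1)}$ and $n^{o(1)}$, and $n$ is assumed large. We write $\partial Y$ for the set of edges with exactly one end in $Y$, and $\operatorname{clip}(z)=\max\{-1,\min\{1,z\}\}$.

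### Results used as subroutines

Maximum flows and minimum cost flows with integer data of polynomial size can be found deterministically in $\hat O(m)$ time [3], or in $\tilde O(m)$ expected time [20]. Two $b\times b$ matrices can be multiplied in $O(b^{2.376})$ operations [8]. A $b\times k$ and a $k\times b$ matrix with $k\le b^{0.17}$ can be multiplied in $b^{2+o(1)}$ operations [7].

**Theorem 2.** *([3, Definition 5.2 and Theorem 5.4]; see also [12, Theorem 8]): Consider a connected undirected graph of polynomial size with node potentials, edge weights $w$ between $n^{-O(1)}$ and $n^{O(1)}$, and a polynomially bounded node vector $g$ of sum zero. For some $\alpha=n^{o(1)}$, a deterministic structure maintains an implicit node set $C$, the number $g(C)\le0$ and a number $\bar w\ge w(\partial C)$ such that*
$$g(C)/\bar w\le\alpha^{-1}\min_Y g(Y)/w(\partial Y).$$
*In $n^{o(1)}$ amortized time it inserts or deletes an edge, transfers an amount between two entries of $g$, reads a potential, or performs a* toggle. *A toggle adds a given $\eta\in(0,1/\bar w]$ to the potentials on $C$. It then reports a set containing every edge whose weighted potential difference has changed by at least $\epsilon$ since its insertion or last report. In total, $k$ toggles report $\hat O(k/\epsilon)$ edges.*

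**Theorem 3.** *([13, Corollary 2.5], with demand $n$ at every node): For $1\le R\le n$ there is $\psi=n^{1-o(1)}/R^4$ with the following property. Any graph on a set $P$ of at most $2n$ nodes can be partitioned, deterministically in time $\hat O(\text{its size})$, so that at most $n|P|/R^4$ edges join different parts. Moreover, in each part $X$, every $Y\subset X$ is joined to $X-Y$ by at least $\psi\min\{|Y|,|X-Y|\}$ edges.*

## 3 The parametric minimum flow problem

The lower bounds are $\ell(i,j;\lambda)=\ell_0(i,j)-\lambda L(i,j)$ for $\lambda\in[0,\Lambda]$. Throughout, $\ell_0,L,u,\Lambda$ are integers of absolute value $n^{O(1)}$, and $G(\lambda)$ is feasible for every $\lambda$. Replacing $L$ by $\Lambda L$, we take $\Lambda=1$.

The capacity of a cut is a linear function of $\lambda$ with integer coefficients. By Theorem 1, the minimum value $v(\lambda)$ is convex and piecewise linear. Let $K$ be its number of pieces. On one piece, the linear interpolation of minimum flows at the two ends is feasible and has value $v(\lambda)$. Hence $K+1$ minimum flows determine a parametric minimum flow.

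Write the nonnegative $n\times n$ matrices $u-\ell(0)$ and $u-\ell(1)$ in binary, with zeros for absent arcs. This gives $O(\log n)$ zero-one matrices, called *layers*. Give each node $i$ a *row copy* $i'$ and a *column copy* $i''$. A one in position $(i,j)$ of a layer is regarded as an edge $(i',j'')$.

**Definition 1.** *An* instance *assigns to each layer one capacity, shared by all its edges. Layers of capacity zero are omitted. It also has terminals $s_0,t_0$ and* extra edges *$(i',i'')$, $(s_0,i')$, $(i',t_0)$ of positive capacities. All capacities are integers of size $n^{O(1)}$. An edge of capacity $c$ may carry any flow in $[-c,c]$.*

**Theorem 4.** *Let $\lambda=p/q$ with $q=n^{O(1)}$. A maximum cut of $G(\lambda)$ is given by a minimum cut of one instance. If $v(\lambda)$ is known, a minimum flow is given by a maximum flow of another instance.*

*Proof.* Put
$$c=q(u-\ell(\lambda))=(q-p)(u-\ell(0))+p(u-\ell(1)).$$
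These capacities are realized by giving the layers the capacities $(q-p)2^j$ and $p2^j$. Make the edges $(i',i'')$ so large that the two copies act as one node. Let $d_i$ be the net outflow of $q(u+\ell(\lambda))$ at $i$, which is available from precomputed sums. Checking forward and backward arcs gives
$$-2q\,\hat c[S,T;\lambda]=c(\partial S)-d(S).\tag{1}$$

Give $(s_0,i')$ the capacity $1+\max\{d_i,0\}$ and $(i',t_0)$ the capacity $1+\max\{-d_i,0\}$. The cut defined by $S$ then has capacity $c(\partial S)-d(S)$ plus a constant. Making $(s_0,s')$ and $(t',t_0)$ large gives the first instance.

A flow $f$ is feasible with value $v$ exactly when $y=q(u+\ell-2f)$ satisfies $|y|\le c$ and has net outflows $d-2qv(\mathbf 1_s-\mathbf 1_t)$. For the second instance, define the terminal edges from this integer vector, with $v=v(\lambda)$. Some flow saturates all terminal edges, so every maximum flow does. Summing it over the layers gives $y$, and hence $f$. □

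The procedure SEARCH is the method of [9]. It starts with maximum cuts at $0$ and $1$. Given an interval with maximum cuts at its ends, it proceeds as follows.

- If their lines do not cross at a single interior point, then $v$ is linear on the interval.
- Otherwise it finds a maximum cut at the crossing point. If that cut is no better there than the two lines, then $v$ is their maximum on the interval. If it is better, the interval is split at that point.

The intervals of equal depth form one *round*.

**Theorem 5.** *The procedure* SEARCH *finds $v$ and a maximum cut for each piece, using $O(K)$ cut computations in $O(\log n)$ rounds.*

*Proof.* The lines found at splits have distinct slopes and are found at distinct points. Each contains a piece of $v$ or is found at a breakpoint. So there are at most $2K$ splits.

For the depth we use the area argument of the sandwich method [16]. Represent a cut by its integer point (intercept, slope). An interval with end points represented by $P,Q$ determines a triangle. Its sides are $PQ$ and the level lines through $P$ and $Q$ of the objectives at the two ends.

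A split finds an integer point in this triangle and off the line $PQ$, so the area is at least $1/2$. The new level line is parallel to $PQ$. If it lies at relative height $\theta$, the two new triangles together have $\theta(1-\theta)\le1/4$ times the old area. The first area is $n^{O(1)}$. □

## 4 Batched potentials algorithm for dense networks

We solve $b\le n$ instances together, and put $R=\lfloor b^{1/85}\rfloor$. Each instance will list only $\tilde O(n^2/R)$ edges. The other edges are handled by matrix products shared by the batch.

### Sharing the matrix products

Choose a set $H$, common to the batch, by taking each layer edge independently with probability $1/R$. A *full product* multiplies a layer with $H$ removed, or its transpose, by an integer vector. A *grouped product of size $k$* divides the coordinates into groups of $k$ consecutive ones and returns, for each row, the partial sums over all groups. Only $k=R^2$ and $k=R^{12}$ will occur.

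**Theorem 6.** *Charge $n^2/R^{52}$ for a full product and $n^2/k$ for a grouped product. If each of $b$ computations costs $\hat O(n^2/R)$, these charges included, then all of them can be completed in $\hat O(bn^2/R)$ time.*

*Proof.* By blocking, $b$ full products with one matrix take $O((n/b)^2b^{2.376})=O(bn^2/R^{52})$ operations. Since $k\le b^{0.17}$, $b$ grouped products take $\hat O((n/k)(n/b)b^2)$ operations.

Share half of the time equally among the computations. Share the other half among $O(\log n)$ servers, one for each matrix and kind of product. A server repeatedly collects its pending requests, pads them to $b$ vectors and answers them. Each request then waits $\hat O(b)$ times its charge. □

**Theorem 7.** *Fix a rule, independent of $H$, that decodes bit strings into sets of layer edges. With probability $1-o(1)$, we have $|H|=O(n^2\log n/R)$, and every set $Y$ decoded from any number $\beta$ of bits satisfies*
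$$|Y|\le2R\,|Y\cap H|+16R(\beta+n).\tag{2}$$

*Proof.* Chernoff's inequality gives the first bound. It also shows that a set with $|Y|>16R(\beta+n)$ has $|Y\cap H|<|Y|/(2R)$ with probability at most $e^{-2(\beta+n)}$. Sum over the $2^\beta$ strings and over $\beta$. □

In the cost estimates we assume that $H$ has these properties.

### Splitting the network into clusters

Consider one instance, with maximum flow value $F^*$. A *potential* is a node vector $x$ with $x_{s_0}=0$ and $x_{t_0}=1$. For $e=(i,j)$ put $z_e=x_j-x_i$, and let $F(x)=\sum c_e|z_e|$. Every feasible flow $f$ satisfies
$$\operatorname{val}f=\sum f_ez_e,\qquad F(x)-\operatorname{val}f\ge\sum(c_e-|f_e|)\,|z_e|.\tag{3}$$
In particular $F(x)\ge F^*$. Since the instance is connected, also $|x_i|\le F(x)$.

For $n^{-5}\le\mu\le n^{O(1)}$ define
$$r_e(z)=\frac{\mu}{|z|+\mu/c_e},\qquad h_e(z)=c_e|z|-\mu\ln\Big(1+\frac{c_e|z|}{\mu}\Big).$$
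Then $h_e'(z)=\operatorname{sign}(z)(c_e-r_e(z))$ and $h_e''=r_e^2/\mu$. With a sufficiently large constant $C_0$, put
$$M=\lceil C_0n^2\log^2n/R\rceil,\qquad \Gamma=\lceil C_0\log n\rceil,\qquad \kappa=1/(300\alpha),$$
$$\Theta=256\,\Gamma R^{13},\qquad J=\lceil10^3n\Theta/(\kappa\psi)\rceil=\hat O(R^{17}).$$
There are at most $RM/8$ layer edges.

**Definition 2.** *A potential $x$ is $\mu$-good if some feasible flow $f$, called a witness, satisfies $c_e-|f_e|\ge r_e(z_e)/2$ on $H$ and*
$$(F^*-\operatorname{val}f)+2(F(x)-F^*)\le25\mu M.$$

Witnesses are used only in the analysis. A *phase* starts from a $\mu$-good potential $x^0$, with differences $z^0$, and produces a $(3\mu/4)$-good one.

For a layer of capacity $c$ and a level $j\ge0$, put $\sigma=2^j\Theta\mu/c$ and divide the real line into cells $[k\sigma,(k+1)\sigma)$. Two cells are *near* if they are equal or adjacent. An ordered pair of cells determines the row nodes with $x^0$ in the first cell, the column nodes with $x^0$ in the second, and the edges of the layer between them. This subgraph is a *patch of scale $\sigma$* in two cases:

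- it is *inner* if $j=0$ and the cells are near;
- it is *outer* if the cells are not near, but the cells of level $j+1$ containing them are.

Each layer edge lies in exactly one patch. Ignoring patches with an empty side, each node lies in $O(\log^2n)$ patches. In every patch $|z^0_e|<4\sigma$, so
$$r_e(z_e^0)\ge\mu/(5\sigma).\tag{4}$$
In an outer patch, either all $z_e^0>\sigma$ or all $z_e^0<-\sigma$. We describe the first case only. The second is obtained by reversing signs.

The edges that have been listed are *explicit*, and the others are *implicit*.

```
procedure SPLIT
begin
  list the extra edges and the edges of H;
  for each patch do
    if it has fewer than n/R nodes then list its edges
    else begin
      partition it by applying Theorem 3 to its edges in H;
      list its edges that join different parts;
      list the edges inside parts with fewer than n/R nodes;
      declare the other parts to be clusters;
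    end;
end;
```

**Theorem 8.** *The procedure* SPLIT *forms $\tilde O(R)$ clusters, lists at most $M/2$ edges and costs $\hat O(n^2/R)$.*

*Proof.* The patch sizes sum to $O(n\log^2n)$. Hence there are $\tilde O(R)$ large patches and clusters. The small patches and parts contain $O(n^2\log^2n/R)$ node pairs, which are read directly.

The edges joining different parts of one patch form a set described by $\tilde O(n)$ bits. By (2) and Theorem 3, there are $\tilde O(n^2/R^3+nR^2)=\tilde O(n^2/R^3)$ such edges in total, and no more than $O(n^2\log^2n/R)$.

To find them, number the parts in binary. For each bit position and bit value, apply a grouped product of size $R^2$ to the indicator of the columns having that value. For each row of the patch with the opposite value, scan the groups of positive count. The products cost $\tilde O(R)\,n^2/R^2$, and the scans cost $\tilde O(R^2)$ per edge found. □

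### Improving the potential

Put $\rho_e=r_e(z_e^0)/100$ on $H$, and $\rho_e=0$ elsewhere. This much capacity is reserved for rerouting at the end of the phase. If $f$ is a witness of $x^0$, then (3) gives, for every potential $x$,
$$\sum\rho_e|z_e|\le(F(x)-\operatorname{val}f)/50.\tag{5}$$

An edge of $H$ inside an outer cluster starts with the *offset* $o_e=\sigma/2$. All other offsets are zero.

For a layer of capacity $c$ put $\zeta=\mu/(Rc)$. Let $\tilde h_e$ have derivative $c\operatorname{clip}(z/\zeta)$ and equal $c|z|$ for $|z|\ge\zeta$. Thus $c|z|\le\tilde h_e(z)\le c|z|+\mu/R$. The phase decreases
$$\Phi(x)=\sum_{e\text{ explicit}}\Big(1-\frac{\rho_e}{c_e}\Big)\big(c_e|o_e|+h_e(z_e-o_e)\big)+\sum_{e\text{ implicit}}\tilde h_e(z_e).$$

Form an *auxiliary graph* from the explicit edges. Identify $s_0$ with $t_0$, and measure all displacements from this node. For each cluster add a *centre*, with initial potential zero, and a *star edge* from the centre to each member. The difference $z_e$ is defined for star edges in the same way.

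The *true value* of an explicit edge is the derivative of its term in $\Phi$. The true value of the star edge to $i$ is the net inflow at $i$ of the numbers $\tilde h_e'(z_e)$ on the implicit edges of the cluster. These values sum to zero at each centre. Therefore $\nabla\Phi$ is the net inflow of the true values.

Each auxiliary edge has a weight $w_e$ and a *stored value*. The structure of Theorem 2 receives the weights $w_e/\mu$ and the threshold $\epsilon=\kappa/100$. Its vector $g$ is the net inflow of the stored values, divided by $\mu$. Four rules maintain these data.

**(a) Explicit edges.** When an explicit edge is inserted or reported, read $z_e$. If $o_e\ne0$ and $z_e\le3\sigma/8$, set $o_e:=0$, which we call a *release*. Then set $w_e:=r_e(z_e-o_e)$ and store the true value.

**(b) Labels.** A star edge has the fixed weight $\psi\mu/(5\sigma)$. Put $\delta=\zeta/J$ in inner clusters and $\delta=\sigma/64$ in outer clusters. In each of its clusters, a node $i$ has a *label* $y_i$, initially the multiple of $\delta$ nearest to the difference $z_e$ on its star edge. When that edge is reported and $|z_e-y_i|\ge\delta$, the label is reset to the nearest multiple.

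**(c) Inner clusters.** The cluster is rebuilt initially and after every $n$ label changes in it. A rebuild sorts each side by label and divides it into at most $J$ blocks of size at most $2n/J$. One full product per block counts the implicit neighbours of every node in that block.

The stored value at $i$ is computed like the true value, using $y_i$ for $i$ and, for each neighbour, the least label of its block at the rebuild. It is recomputed, in $O(J)$ time, at each rebuild and whenever $y_i$ changes.

**(d) Outer clusters.** The stored value at $i$ is the net inflow obtained by sending $c$ on every implicit edge of the cluster. It is initialized by full products and updated when edges are listed.

An edge $(i,j)$ of the cluster is *critical* if $y_j-y_i\le\sigma/4$. When a label changes, we count the critical edges outside $H$ from its node to each group of $R^{12}$ nodes. Each group of positive count is scanned, unless it has been scanned for this node and cluster before. A scan lists all implicit edges of the cluster between the node and the group.

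To obtain these counts, put $k=\lceil n/R^4\rceil$. Rebuild initially and after every $k$ label changes in the cluster. A rebuild sorts each side so that the critical neighbours of any node come first, divides it into blocks of $k$ nodes, and takes a grouped product of size $R^{12}$ for each prefix of blocks. The set to be counted later differs from a stored prefix in at most $2k$ known nodes. So a query costs $\tilde O(k)$.

```
procedure IMPROVE
begin
  x := x0; build the auxiliary graph;
  while g(C)/w̄ ≤ −κ do
    begin
      toggle with η = κ/(100 w̄);
      apply (a) to the reported explicit edges;
      apply (b) to the reported star edges, one at a time,
        following each label change by (c) or (d);
    end;
end;
```

Weights, stored values and step lengths are rounded to $O(\log n)$ bits. The estimates below leave room for this rounding.

**Theorem 9.** *During the procedure* IMPROVE *there are at most $M$ explicit edges. Throughout every toggle, and at termination, each stored value is within $\kappa w_e/10$ of the true value. The procedure costs $\hat O(n^2/R)$.*

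*Proof. Accuracy.* A toggle satisfies
$$\sum w_e|\Delta z_e|\le\kappa\mu/100.\tag{6}$$
Hence $z_e$ is always within $\kappa\mu/(50w_e)$ of its last reading $\hat z_e$.

For an explicit edge this distance is $(\kappa/50)(|\hat z_e-o_e|+\mu/c_e)$. So $r_e(z_e-o_e)$ stays within one per cent of $w_e$, and $h_e''=r_e^2/\mu$ gives the required accuracy. It also follows that
$$o_e\neq0\quad\Longrightarrow\quad z_e>\sigma/3.\tag{7}$$

For a star edge the distance is $\kappa\sigma/(10\psi)$. This is at most $\delta$, because $\sigma/\delta=\hat O(R^{31})$ and $R\le n^{1/85}$. Thus labels are accurate to $2\delta$, and each change is at most $3\delta$.

In an outer cluster, rule (d) leaves no implicit edge critical. Every implicit edge therefore has $z_e\ge3\sigma/16\ge2\zeta$, and the stored values are exact.

In an inner cluster there are three errors. Replacing labels by block minima contributes at most $4cn/J$, since clip is monotone with range of length 2. The label changes since the last rebuild contribute at most $3cn/J$. The inaccuracy of the labels contributes at most $4cn/J$. The choice of $J$ gives $cn/J\le\kappa w_e/200$, which suffices.

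*Descent.* The stored values predict that a toggle lowers $\Phi$ by at least $\kappa^2\mu/100$. By (6) and the accuracy bound, the actual decrease is at least $\kappa^2\mu/200$. Listing an edge does not increase $\Phi$, since $h_e\le\tilde h_e$.

Each term of $\Phi$ is at least $c_e|z_e|/3-\mu$. As long as $\Phi$ has not increased, $x$ is therefore polynomially bounded, and
$$h_e(z_e-o_e)\ge c_e|z_e-o_e|-\mu\Gamma.$$
A release occurs with $\sigma/3<z_e\le3\sigma/8$. It lowers $\Phi$ by at least $0.99(c\sigma/4-\mu\Gamma)\ge\Theta\mu/8$. By induction, $\Phi$ never increases.

Initially $\Phi\le F(x^0)+\mu M$. While there are at most $M$ explicit edges, (5) gives $\Phi\ge\operatorname{val}f-\mu\Gamma M$. The total decrease is then at most $(26+\Gamma)\mu M\le2\Gamma\mu M$. So there are $\hat O(M)$ toggles and reports, and at most $16\Gamma M/\Theta$ releases.

*Label changes.* Before each label change, its star edge has moved by at least $\delta/2$. By (6), the total weighted movement is $\hat O(\mu M)$. The number of changes is therefore $\hat O((M/\psi)(\sigma/\delta))$. This is $\hat O(nR^3)$ over all outer clusters and $\hat O(nR^{34})$ over all inner clusters.

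*Explicit edges.* For an outer cluster $X$, let $Y_X$ be the set of its edges that have ever been critical. This set is determined by the layer, the members, the sign and the history of the integers $y_i/\delta$. These descriptions have total length $\hat O(nR^3)$.

A critical edge has $z_e\le5\sigma/16$. By (7), every edge of $Y_X\cap H$ has been released. Now (2) gives
$$\sum_X|Y_X|\le32R\Gamma M/\Theta+\hat O(nR^4).$$
Each of these edges causes at most two scans. The scans therefore read at most
$$2R^{12}\sum_X|Y_X|\le M/4+\hat O(nR^{16})<M/2$$
node pairs. This estimate would also cover the first scan that took the number of explicit edges above $M$. By Theorem 8, there is no such scan.

*Cost.* Outer queries cost $\hat O(nR^3\cdot n/R^4)$. There are $\hat O(R^7)$ outer rebuilds, each with $O(R^4)$ products of charge $n^2/R^{12}$. There are $\hat O(R^{34})$ inner rebuilds, each with $\hat O(R^{17})$ products of charge $n^2/R^{52}$. Recomputing the inner stored values costs $\hat O(nR^{51})$. Each of these totals is $\hat O(n^2/R)$. □

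### Recovering a flow

At the end of the phase define, for each layer, the integers $\pi_i=\lfloor Jx_i/\zeta\rfloor$. For an implicit edge $e=(i,j)$ of that layer put
$$f'_e=c\operatorname{clip}\big((\pi_j-\pi_i)/J\big).\tag{8}$$

**Theorem 10.** *The final potential $x$ is $(3\mu/4)$-good, with a witness that satisfies (8) on the implicit edges.*

*Proof.* Start with (8) on the implicit edges and the true values on the explicit edges. Formula (8) agrees with $\tilde h_e'$ in outer clusters and differs from it by at most $c/J$ in inner clusters. The resulting net inflows are therefore those of auxiliary edge values within $\kappa w_e$ of the stored ones.

At termination, Theorem 2 shows that the stored net inflow into any set $Y$ is at most $\alpha\kappa\,w(\partial Y)$ in absolute value. By the max-flow min-cut theorem, all imbalances can be cancelled by an auxiliary flow $\chi$ with
$$|\chi_e|\le(\alpha+1)\kappa w_e\le w_e/100.$$

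In each cluster, the values of $\chi$ on the star edges sum to zero and have absolute value at most $\psi\mu/(500\sigma)$. By Theorem 3 and the max-flow min-cut theorem, they can be rerouted on the cluster's edges in $H$, using at most $\mu/(500\sigma)$ per edge. By (4), this is at most $\rho_e$. Let $f'$ be the resulting flow.

On an explicit edge,
$$c_e-|f'_e|\ge0.99\,r_e(z_e-o_e)-w_e/100\ge r_e(z_e)/2,$$
because (7) gives $|z_e-o_e|\le|z_e|$. So $f'$ is feasible. It has the required slack, since $r_e$ decreases when $\mu$ does.

It remains to bound the gaps. On an explicit edge let $f''=h_e'(z-o)+\chi_e$, omitting subscripts. Then
$$|f''|\le c,\qquad |f'-f''|\le2\rho,\qquad f''(z-o)\ge c|z-o|-2\mu.$$
Since $2o$ lies between $0$ and $z^0$,
$$f''(2z-z^0)=2f''(z-o)-f''(z^0-2o)\ge2c|z|-c|z^0|-4\mu.$$
On an implicit edge $f'z\ge c|z|-2\mu/R$. So the same bound holds for $f'$, with $4\mu/R$ in place of $4\mu$. Applying (3) to the potential $2x-x^0$ gives
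$$\operatorname{val}f'\ge2F(x)-F(x^0)-4.5\mu M-2\sum\rho_e(2|z_e|+|z^0_e|).$$

Let $P=F^*-\operatorname{val}f$ and $D=F(x^0)-F^*$, and define $P',D'$ from $f',x$ in the same way. By (5), the last term is at most $(3P+2D'+D)/25$. Hence
$$P'+1.92D'\le0.12P+1.04D+4.5\mu M\le17.5\mu M.$$
Therefore $P'+2D'\le18.75\mu M=25(3\mu/4)M$. □

### Batched potentials (BP) algorithm

```
BP ALGORITHM
Begin
  choose H;
  for all b instances, sharing the products, do
    begin
      x := the indicator of t0; μ := the sum of the capacities;
      repeat
        x0 := x; SPLIT; IMPROVE; μ := 3μ/4;
      until μ ≤ n^(−4);
      cut at the largest gap between potentials in [0,1];
      fix the flows (8) of the last phase on its implicit edges;
      maximize the flow value over its explicit edges;
    end;
End.
```

If the number of explicit edges exceeds $M$, or the cost exceeds the bounds above, the batch is restarted with a new $H$.

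**Theorem 11.** *The BP algorithm finds a minimum cut and a maximum flow of each of the $b$ instances, in total expected time $\hat O(bn^2/R)$. Each flow is described by (8) and at most $M$ explicit values.*

*Proof.* The initial potential is good, with the zero flow as witness. By Theorem 10, after $O(\log n)$ phases both $F(x)-F^*$ and $F^*-\operatorname{val}f'$ are less than $1/(2n+1)<1/J$.

The capacities of the cuts $\{i:x_i\le\theta\}$, for $0<\theta<1$, integrate to at most $F(x)$, and each is at least $F^*$. The chosen gap has length at least $1/(2n+1)$. Its cut has integer capacity less than $F^*+1$, so it is minimum.

The flows (8) are multiples of $1/J$. After scaling by $J$, the last step is a minimum cost flow problem with integer data. It has the solution $f'$, of value greater than $F^*-1/J$. By integrality its optimum is $F^*$, and it is found in $\hat O(M)$ time.

That step needs the exact net inflows of (8). For each layer, sort each side by $\pi$ and form blocks of $\lceil n/R\rceil$ nodes. Two full products per block give the number of neighbours in the block and the sum of their values $\pi$. For a fixed node, (8) is affine on all but two blocks, and these two are scanned. The contributions of the explicit edges outside $H$ are then subtracted. The cost is $\tilde O(n^2/R)$.

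The sample property was used only to bound the cost and the number of explicit edges. So every completed run is correct. Theorems 6–9 give the expected time. □

**Theorem 12.** *Let the data be integers of size $n^{O(1)}$, and let $G(\lambda)$ be feasible for all $\lambda\in[0,\Lambda]$. The value function, a maximum cut for each of its $K$ pieces and a parametric minimum flow can be computed exactly in expected time*
$$\frac{K\,n^{2+o(1)}}{\min\{K,n\}^{1/85}}.$$
*The flow is represented so that any value $f(i,j;\lambda)$ is obtained in $\tilde O(1)$ operations.*

*Proof.* Run SEARCH. Its query points are fractions of polynomial size, so Theorem 4 applies. Solve a round of $k$ queries in batches of size $\min\{k,n\}$. Obtain the coefficients of the cuts by batched products with the matrices $\ell_0,L,u$.

By Theorem 11, the round costs $\hat O(kn^2/\min\{k,n\}^{1/85})$. This bound increases with $k$, and $k=O(K)$. There are $O(\log n)$ rounds.

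One more round finds the minimum flows at $0$, $1$ and the breakpoints. To evaluate an arc, locate the piece containing $\lambda$, add the $O(\log n)$ layer flows at each of its ends, and interpolate. □

## 5 Nested cuts algorithm for perturbed networks

For $i\ne s,t$, let $\omega_i$ be the sum of $|L|$ over the arcs incident to $i$, and put $\omega_t=0$. Assume that every node with $\omega_i>0$ has an arc $(s,i)$. Let $G_\tau(\lambda)$ be obtained by raising the lower bound of each such arc by $\tau\omega_i$. Its cut capacities are
$$c_{\lambda,\tau}(T)=\hat c[S,T;\lambda]+\tau\,\omega(T).$$
If only source arcs are parametric, this simply evaluates the increasing lower bounds at $\lambda+\tau$ and the decreasing ones at $\lambda-\tau$.

Let $B=n^{O(1)}$, $B\ge2$, bound the differences between the intercepts, the slopes and the weights $\omega(T)$ of any two cuts. Choose integers $\phi\ge1$ and $Q\ge B^7$, both of size $n^{O(1)}$. The offset $\tau$ is uniform on $\{j/(\phi Q):1\le j\le Q\}$. We assume that all the networks $G_\tau(\lambda)$ are feasible.

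### Confining the maximum cuts

By (1), the function $c_{\lambda,\theta}$ is supermodular for every real $\theta$. It therefore has a least maximizer $T(\lambda,\theta)$, which one maximum flow computation finds.

**Theorem 13.** *If $\theta'-\theta\ge|\lambda'-\lambda|$, then $T(\lambda,\theta)\subseteq T(\lambda',\theta')$.*

*Proof.* Write $c,c'$ for the two functions and $T,T'$ for their least maximizers. Adding a node $i$ to the sink side increases $c'-c$ by at least $(\theta'-\theta-|\lambda'-\lambda|)\omega_i\ge0$. Together with supermodularity, this gives
$$0\ge c'(T\cup T')-c'(T')\ge c(T\cup T')-c(T')\ge c(T)-c(T\cap T').$$
Thus $T\cap T'$ maximizes $c$, and so it equals $T$. □

For an interval $I$ with midpoint $\lambda_0$ and radius $\Delta$, put $T_I^\pm=T(\lambda_0,\tau\pm\Delta)$. By Theorem 13,
$$T_I^-\subseteq T(\lambda,\tau)\subseteq T_I^+\qquad(\lambda\in I).\tag{9}$$
The sets belonging to either half of $I$ also lie between $T_I^-$ and $T_I^+$. The nodes of $T_I^+-T_I^-$ are called *live* in $I$.

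### Nested cuts (NC) algorithm

The algorithm is the call NC($[0,1]$).

```
procedure NC(I)
begin
  compute T− and T+ in the current network;
  contract T− into t and the complement of T+ into s;
  delete loops and add up the arcs between s and t;
  if no node is live then output the only cut
  else if length(I) ≤ 1/(φQ) then run SEARCH on I
  else call NC on both halves of I, with the contracted network;
end;
```

**Theorem 14.** *Under the assumptions of this section, and for integer data of size $n^{O(1)}$, the NC algorithm computes the exact value function of $G_\tau$. It also represents a maximum cut for every $\lambda$, so that the side of a node is found in $\tilde O(1)$ operations. Its expected time, over $\tau$ and the random choices of the flow subroutine, is $\tilde O(\phi m)$.*

*Proof.* By (9) and the nesting property, the contractions preserve every cut needed later. This proves correctness. The recursion has depth $O(\log n)$. The side of a node is found by following the intervals containing $\lambda$, each of which stores the nodes contracted in it.

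Fix an interval $I$ and a node $i$. By Theorem 13, membership of $i$ in $T(\lambda_0,\theta)$ is monotone in $\theta$. So $i$ is live only if $\tau$ lies in a fixed interval of length $2\Delta$. At every level $\Delta\ge1/(4\phi Q)$, so this has probability at most
$$2\Delta\phi+1/Q\le6\Delta\phi.$$
A level has $1/(2\Delta)$ intervals. Each node is therefore live in at most $3\phi$ of them, in expectation.

The size of a contracted network is at most a constant times one plus the sum of the degrees of its live nodes. Only intervals with live nodes are halved. Hence all contracted networks have expected total size $\tilde O(\phi m)$. This pays for a constant number of maximum flows in each of them. In particular, it pays for SEARCH in every final interval with at most one breakpoint.

Every breakpoint has the form $(a_1+a_2\tau)/a_3$ with integers $|a_j|\le B$. If two distinct breakpoints lie in one final interval, then
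$$0<|a+a'\tau|\le B^2/(\phi Q)<1$$
for some integers $|a|,|a'|\le2B^2$. Necessarily $a'\ne0$. Each of the $O(B^4)$ pairs $(a,a')$ allows $O(B^2)$ grid values of $\tau$. So this event has probability $O(B^6/Q)=O(1/B)$.

The slopes are integers, so $K\le B+1$. When the event occurs, the additional cost of SEARCH is therefore $\tilde O(Bm)$. Its expectation is $\tilde O(m)$. □

## 6 Example

Take the nodes $s,1,2,t$ and $\Lambda=1$. The table gives the bounds, and minimum flows at four parameter values.

| Arc | $\ell$ | $u$ | $f(0)$ | $f(1/4)$ | $f(3/4)$ | $f(1)$ |
|---|---|---|---|---|---|---|
| $(s,1)$ | $4\lambda$ | 4 | 1 | 1 | 3 | 4 |
| $(s,2)$ | $4-4\lambda$ | 4 | 4 | 3 | 1 | 1 |
| $(1,2)$ | 0 | 1 | 0 | 0 | 1 | 1 |
| $(1,t)$ | 1 | 4 | 1 | 1 | 2 | 3 |
| $(2,t)$ | 2 | 4 | 4 | 3 | 2 | 2 |

The sink sides $\{t\}$, $\{1,t\}$, $\{2,t\}$ and $\{1,2,t\}$ have capacities $3$, $1+4\lambda$, $5-4\lambda$ and $4$.

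SEARCH first finds the lines $5-4\lambda$ and $1+4\lambda$. At their crossing point $1/2$ it finds the line $4$. The next round is the batch $\{1/4,3/4\}$, which confirms
$$v(\lambda)=\max\{5-4\lambda,\;4,\;1+4\lambda\}.$$
The three maximum cuts are not nested. Interpolating between consecutive flow columns of the table gives a parametric minimum flow. A network this small has $R=1$, so the BP algorithm lists all its edges.

For the NC algorithm, $\omega_1=\omega_2=4$. Take $\tau=0$ for illustration. On $I=[1/2,1]$ we obtain $T_I^-=\{t\}$ and $T_I^+=\{1,2,t\}$, so both nodes are live. On the half $[3/4,1]$ both sets equal $\{1,t\}$, and the algorithm outputs the line $1+4\lambda$.

## References

[1] Ahuja, R., Magnanti, T., Orlin, J., *Network Flows*. Prentice Hall, (1993).

[2] Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M., Occam's razor. Information Processing Letters, 24, (1987), 377–380.

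[3] van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Meierhans, S., Probst Gutenberg, M., Sachdeva, S., Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. FOCS, (2024), arXiv:2407.10830.

[4] Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S., Maximum flow and minimum-cost flow in almost-linear time. FOCS, (2022).

[5] Ciurea, E., Parpalea, M., Shortest conditional decreasing path algorithm for the parametric minimum flow problem. Bull. Math. Soc. Sci. Math. Roumanie, 56(104), (2013), 387–401.

[6] Clarkson, K., Las Vegas algorithms for linear and integer programming when the dimension is small. Journal of the ACM, 42, (1995), 488–499.

[7] Coppersmith, D., Rapid multiplication of rectangular matrices. SIAM Journal on Computing, 11, (1982), 467–471.

[8] Coppersmith, D., Winograd, S., Matrix multiplication via arithmetic progressions. Journal of Symbolic Computation, 9, (1990), 251–280.

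[9] Eisner, M., Severance, D., Mathematical techniques for efficient record segmentation in large shared databases. Journal of the ACM, 23, (1976), 619–635.

[10] Gallo, G., Grigoriadis, M., Tarjan, R., A fast parametric maximum flow algorithm and applications. SIAM Journal on Computing, 18, (1989), 30–55.

[11] Hamacher, H., Foulds, L., Algorithms for flows with parametric capacities. ZOR, 33, (1989), 21–37.

[12] Li, J., Balancing weights, directed sparsification, and augmenting paths. (2026), arXiv:2604.14633.

[13] Li, J., Saranurak, T., Deterministic weighted expander decomposition in almost-linear time. (2021), arXiv:2106.01567.

[14] Matoušek, J., Computing dominances in $E^n$. Information Processing Letters, 38, (1991), 277–278.

[15] Orlin, J., Max flows in $O(nm)$ time, or better. STOC, (2013).

[16] Rote, G., The convergence rate of the sandwich algorithm for approximating convex functions. Computing, 48, (1992), 337–361.

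[17] Spielman, D., Teng, S.-H., Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM, 51, (2004), 385–463.

[18] Topkis, D., Minimizing a submodular function on a lattice. Operations Research, 26, (1978), 305–321.

[19] Trabelsi, O., Rounded potentials certify exact maximum flow. (2026), arXiv:2611.20475.

[20] Wice, A., Maximum flow and minimum-cost flow in near-linear time. (2026), arXiv:2612.21496.
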